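# Classifying Bounded First-Stage Pareto Sets under Nonpolyhedral Uncertainty via Conic Lifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how varied the first-stage solutions of a robust two-stage convex quadratic multiobjective problem with affine decision rules can be, when the numbers of second-stage variables and constraints are unrestricted. Fix a compact spectrahedral uncertainty set that is not a polytope. We prove that a nonempty bounded set is the first-stage efficient set of such a problem if and only if it is semialgebraic and connected. We also prove that the single-valued first-stage solution maps of the weighted sum method are exactly the continuous semialgebraic maps on the simplex of weights. Both statements fail for every polytope. A set of dimension $d$ is realized with linear data and $\max\{d,2\}+1$ objectives, or $d+1$ if it is compact, and at least $d+1$ are needed if it contains no segment. A main step is that every nonpolyhedral closed pointed convex semialgebraic cone represents all compact second-order cone representable sets.

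**Keywords** Multiobjective optimization · Two-stage program · Affine decision rule · Efficient set · Conic lift · Inverse parametric optimization

**Mathematics Subject Classification** 90C29 · 90C17 · 90C31 · 14P10

## 1 Introduction

In *adjustable* robust optimization [3], a here-and-now decision is followed by a wait-and-see decision, usually taken to be affine in the uncertain parameter. Chuong, Yu, Liu, Eberhard and Li [7] gave optimality conditions and exact conic relaxations for a quadratic version with several objectives, and polynomial data are treated in [13]. The experiments in [7] point to a benefit called *solution variety*: for the same weights, the two-stage model returns more first-stage efficient solutions than the single-stage one.

The *robust two-stage* multiobjective problem of [7] is

$$
\begin{aligned}
\min_{x\in\mathbb R^q,\ y^0\in\mathbb R^p,\ Y\in\mathbb R^{p\times r}}\ &\big(\mathcal F_1(x,y^0,Y),\dots,\mathcal F_m(x,y^0,Y)\big)\\
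\text{s.t. }\ &g_j(x,v)+(\theta_2^j)^\top y(v)\le0,\quad j=1,\dots,n,\ \ \forall v\in V,
\end{aligned}\tag{RT}
$$

where $y(v):=y^0+Yv$ and $\mathcal F_i(x,y^0,Y):=\max_{v\in V}\{f_i(x,v)+(\theta_1^i)^\top y(v)\}$. The *uncertainty set* $V\subset\mathbb R^r$ is a nonempty compact spectrahedron, and the vectors $\theta_1^i,\theta_2^j$ are fixed. Each $f_i$ and $g_j$ has the form $x^\top Qx+\xi(v)^\top x+\xi_0(v)$ with $Q\succeq0$ and $\xi,\xi_0$ affine. We call the problem *linear with additive uncertainty* if every $Q$ is zero and every $\xi$ is constant. The *Slater condition* asks for a point at which all constraints are strict for all $v\in V$.

A feasible point is *efficient* if no feasible point improves one objective without worsening another. It is *weak efficient* if no feasible point improves all of them. Put $\Delta_m:=\{\alpha\in\mathbb R^m_+\mid\sum_i\alpha_i=1\}$.

**Definition 1.1** (*First-stage solution sets*) We denote by $X_e$ and $X_w$ the sets of $x$-components of the efficient and the weak efficient solutions of (RT), respectively. For $\alpha\in\Delta_m$, we denote by $X(\alpha)$ the set of $x$-components of the feasible points that minimize $\sum_i\alpha_i\mathcal F_i$.

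Our *question* is how far solution variety can go: for a given $V$, which sets $X_e$ and which maps $\alpha\mapsto X(\alpha)$ occur? The second-stage variables enter (RT) only linearly, so all nonlinear behavior among them has to come from the shape of $V$.

Known results on convex problems mostly restrict the efficient set. The efficient points of a closed convex set form a contractible set [17], and the Pareto set of a smooth strongly convex problem is a continuous image of a simplex [10]. See [12] for recent work on connectedness. In the inverse direction, every continuous map on a compact convex set solves some parametric convex program [2]. That construction uses the convex hull of a lifted graph, which need not have a semidefinite representation even for polynomial maps [18]. Continuous piecewise affine maps are linear images of solutions of parametric linear programs [11], and semialgebraic functions are value functions of polynomial bilevel programs [6]. These results do not say what can be obtained from one prescribed nonpolyhedral cone. For a different dividing line in terms of $V$, which concerns the exactness of affine rules, see [15].

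Our first aim is to find the restrictions that do hold. A bounded $X_e$ is semialgebraic and connected, and a single-valued map $X(\cdot)$ on $\Delta_m$ is semialgebraic and continuous. Over a polytope there is also a degree bound. Our second and main aim is to prove that, *when $V$ is not a polytope, bounded sets $X_e$ and single-valued maps $X(\cdot)$ obey no other restriction* (Theorem 3.4). For this we show that every nonpolyhedral closed pointed convex semialgebraic cone represents all compact second-order cone representable sets (Theorem 3.1). Scheiderer [19] proved that the second-order cone represents every closed convex semialgebraic set in the plane. Theorem 3.1 goes in the opposite direction, and we have not seen it stated before. Our third aim is to realize the maps and the compact sets under the Slater condition when $V$ is an ellipsoid of dimension at least two.

Section 2 contains the notation and the necessary conditions. Section 3 gives the constructions. Examples follow in Sect. 4, and Sect. 5 lists open questions.

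## 2 Necessary Conditions for First-Stage Solutions

This section derives the restrictions valid for every $V$, and then a stronger one for polytopes.

We first fix notation. Let $\mathcal A$ be the space of affine functions on $V$, and let $\mathcal K\subset\mathcal A$ be the cone of nonnegative ones. This cone is closed, pointed and semialgebraic. Its dual consists of the nonnegative multiples of evaluations at points of $V$, so $\mathcal K$ is polyhedral exactly when $V$ is a polytope. The set of extreme points of $B$ is $\operatorname{ext}B$. A *segment* always has distinct endpoints. By convexity, $X_w=\bigcup_{\alpha\in\Delta_m}X(\alpha)$.

Besides the Tarski–Seidenberg theorem, we use the following facts from [5]. All partitions are finite and semialgebraic.

- **(S1)** On each piece of a suitable partition of its domain, a semialgebraic function of $s$ is a zero of a univariate polynomial $P_s$ of constant positive degree whose coefficients are polynomials in $s$. A semialgebraic function of one variable is piecewise analytic.
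- **(S2)** A closed semialgebraic set has the form $\bigcup_i\bigcap_j\{P_{ij}\ge0\}$ for finitely many polynomials $P_{ij}$.
- **(S3)** If $\rho,\delta\ge0$ are continuous semialgebraic functions on a compact set and $\rho$ vanishes wherever $\delta$ does, then $\rho^N\le c\,\delta$ for some $N$ and $c$ (Łojasiewicz inequality).
- **(S4)** For a bounded semialgebraic set $S$, there is a semialgebraic homeomorphism from a finite simplicial complex onto $\operatorname{cl}S$ under which $S$ corresponds to a union of open simplices. If $S$ is connected, any two of its points are joined by a semialgebraic path in $S$.

**Lemma 2.1** (Closedness) *The set*
$$\Gamma:=\{(x,t)\in\mathbb R^q\times\mathbb R^m\mid \mathcal F(x,y^0,Y)\le t\text{ for some feasible }(x,y^0,Y)\}$$
*is closed, convex and semialgebraic.*

*Proof* Only closedness needs an argument. Let $\Theta$ be the matrix whose $N=m+n$ rows are the vectors $\theta_1^i,\theta_2^j$. Let $b(x,t)\in\mathcal A^N$ have the entries $t_i-f_i(x,\cdot)$ and $-g_j(x,\cdot)$. Then $\Gamma=b^{-1}(\mathcal K^N+\Theta\mathcal A^p)$, so it suffices to show that this sum is closed.

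By Tucker's theorem [20], there are $u\in\mathbb R^p$ and $w\in\mathbb R^N_+$ with $\Theta u\le0$, $\Theta^\top w=0$ and $w-\Theta u>0$. Adding a large multiple of the constant rule $u$ satisfies every row with $(\Theta u)_j<0$ and leaves the other rows unchanged. Such rows have $w_j=0$ and can be deleted (cf. [15, Proposition 6]). So we may assume that $w>0$.

Let $b^k=\sigma^k+\Theta y^k$ converge, where $\sigma^k\in\mathcal K^N$. Then $w^\top\sigma^k=w^\top b^k$ is bounded, and hence so is $\sigma^k$. Along a subsequence, $\sigma^k$ converges in $\mathcal K^N$ and $\Theta y^k$ converges in the subspace $\Theta\mathcal A^p$. □

**Theorem 2.1** (General restrictions) *For the problem* (RT)*, let $X$ be either $X_e$ or $X_w$.*

*(i) (**Connectedness**) The set $X$ is semialgebraic. If it is nonempty and bounded, it is connected.*

*(ii) (**Number of objectives**) If $X$ contains no segment, then $\dim X\le m-1$.*

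*(iii) (**Continuity**) If $X(\alpha)=\{\varphi(\alpha)\}$ for all $\alpha\in\Delta_m$, then $\varphi$ is continuous and semialgebraic.*

*Proof* The sets and maps in question are semialgebraic by the Tarski–Seidenberg theorem. Let $U$ be the projection of $\Gamma$ to $\mathbb R^m$. Let $M$ be its set of minimal points if $X=X_e$, and of weakly minimal points if $X=X_w$. Then $X$ is the union of the convex fibers $\Gamma_t:=\{x\mid(x,t)\in\Gamma\}$ over $t\in M$.

(i) Some fiber is nonempty and bounded, so $\Gamma$ has no nonzero recession direction $(u,0)$. By Lemma 2.1, the projection $\Gamma\to\mathbb R^m$ is proper and $U$ is closed. The minimal points of a closed convex set, if there are any, form a contractible set [17]. The weakly minimal points of $U=U+\mathbb R^m_+$ form its boundary, which projects homeomorphically onto a hyperplane along $(1,\dots,1)$. Thus $M$ is connected in both cases. Under a closed continuous surjection with connected fibers, connected sets have connected preimages. Hence $X$ is connected.

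(ii) Each $\Gamma_t$ with $t\in M$ is a singleton. So $X$ is a semialgebraic image of $M$, which has empty interior in $\mathbb R^m$.

(iii) Taking unit vectors as weights shows that each objective is bounded below, so we may assume that $\mathcal F\ge0$ on the feasible set. Let $\alpha^k\to\alpha$, and let $t^k$ and $t^*$ be the objective vectors of corresponding minimizers. With $I:=\{i\mid\alpha_i>0\}$, we have
$$\sum_{i\in I}\alpha_i^kt_i^k\le(\alpha^k)^\top t^*\to\alpha^\top t^*.$$
Let $\Gamma^I$ be the set of Lemma 2.1 for the objectives in $I$. Then $(\varphi(\alpha^k),t^k_I)$ is a minimizing sequence for $\alpha_I^\top t_I$ on $\Gamma^I$. This closed convex problem has a nonempty compact solution set, and hence compact sublevel sets. All its solutions have $x=\varphi(\alpha)$, so $\varphi(\alpha^k)\to\varphi(\alpha)$. □

The next example shows that single-stage problems are more restricted.

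**Example 2.1** (The role of recourse) Suppose that all $\theta_1^i$ and $\theta_2^j$ vanish, and that $X_e$ is nonempty, compact and contains no segment. Then $\mathcal F$ depends on $x$ alone and maps $X_e$ homeomorphically onto the set $M$ above. So $X_e$ is contractible. In particular, it is not a circle.

**Polytopal Uncertainty.** Over a polytope, the algebraic degree of the solution sets does not grow with the size of the second stage.

**Theorem 2.2** (Degree bound) *If $V$ is a polytope, then $X_e$ and $X_w$ are finite Boolean combinations of sets $\{P>0\}$, where the polynomials $P$ have degree at most $\max\{2,q\}$. In particular, for $q=2$ neither set is the curve $x_1^4+x_2^4=1$.*

*Proof* It is enough to impose the inequalities defining $\Gamma$ at the vertices of $V$. Fourier–Motzkin elimination of $(y^0,Y)$ then gives
$$\Gamma=\{(x,t)\mid\chi_k(x)\le w_k^\top t,\ k=1,\dots,N\},$$
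where $\chi_k$ is quadratic with Hessian $R_k\succeq0$. Fix $I\subset\{1,\dots,N\}$. By eliminating $t$, we see that the existence of $(x,t)\in\Gamma$ with active set exactly $I$ is decided by the signs of finitely many polynomials in $x$ of degree at most two.

At such a point, $(u,\tau)$ is a feasible direction of $\Gamma$ if and only if, for each $k\in I$,
$$\nabla\chi_k(x)^\top u<w_k^\top\tau\qquad\text{or}\qquad\big(\nabla\chi_k(x)^\top u=w_k^\top\tau\ \text{ and }\ R_ku=0\big).$$
The vector $t$ is minimal in $U$ exactly when no feasible direction has $0\ne\tau\le0$. It is weakly minimal exactly when none has $\tau<0$.

Form the matrix with the rows $(\nabla\chi_k(x)^\top,-w_k^\top)$ and the row blocks $(R_k,0)$ and $(0,I_m)$. Both conditions depend only on $I$ and on the sign vectors occurring in its column space. These sign vectors are determined by the signs of its minors [4, Chap. 3]. Only $q$ columns depend on $x$, and they do so affinely, so the minors have degree at most $q$. Taking the union over $I$ proves the first assertion.

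For $q=2$, such a Boolean combination with empty interior lies in finitely many curves of degree at most two. Each of them meets the irreducible quartic in a finite set. □

## 3 Prescribing First-Stage Solutions by Affine Recourse

This section proves converses to Theorem 2.1. By an *SOC set* we mean an affine image of $\{z\mid M(z)\succeq0\}$, where $M$ is an affine block diagonal symmetric matrix with blocks of size at most two. These are the second-order cone representable sets. They are closed under products, intersections, affine images and preimages, and convex hulls of finite unions [19, Sect. 1].

**Second-Order Cone Sets from a Nonpolyhedral Cone.** Let $K\neq\{0\}$ be a closed pointed convex cone. A set is *$K$-representable* if it has the form
$$\{\pi(z)\mid z\in[0,1]^N,\ L_j(z)\in K,\ j=1,\dots,J\}\tag{1}$$
with affine maps $\pi$ and $L_j$, the latter taking values in $\operatorname{span}K$.

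A linear inequality $\ell(z)\ge0$ can be included as $\ell(z)P\in K$ with $0\ne P\in K$. Hence polytopes are $K$-representable, and the class is closed under products, affine images and the formation of $\{z\in D\mid L(z)\in D'\}$ with $L$ affine. Homogenizing (1) shows that, together with a nonempty $D$, it contains
$$\widehat D:=\{(\lambda,\lambda w)\mid0\le\lambda\le1,\ w\in D\}.$$
Consequently it is closed under convex hulls of finite unions.

**Theorem 3.1** (Minimality of the second-order cone) *Let $K$ be a nonpolyhedral closed pointed convex semialgebraic cone. Then every compact SOC set is $K$-representable.*

*Proof* The main task is to obtain a parabola from an arbitrary curved algebraic arc.

*Step 1: A curved arc.* A compact base of $K$ is $K$-representable and is not a polytope. By Klee's theorem [14], a compact convex set all of whose planar projections are polygons is a polytope. So some $K$-representable set $D\subset\mathbb R^2$ is not a polygon. By (S1), after a reflection if necessary, the lower boundary of $D$ over some open interval is the graph of an analytic function $h$ with $h''>0$.

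Among the nonzero polynomials $\Phi$ with $\Phi(s,h(s))\equiv0$, take one of least degree in the second variable. After shrinking the interval and changing the sign of $\Phi$ if needed, we have $\partial_2\Phi(s,h(s))>0$. Put
$$e(s,t):=h(t)-h(s)-h'(s)(t-s).$$

*Step 2: An identity for $(t-s)^2$.* Call a function *separable* if it is a finite sum of products of a continuous function of $s$ and a continuous function of $t$. The restriction of $\Phi$ to a tangent line vanishes to second order, so
$$\Phi\big(s+u,\,h(s)+h'(s)u\big)=-u^2W(s,u),$$
where $W$ is a polynomial in $u$ with coefficients continuous in $s$. Subtract this equation, with $u=t-s$, from $\Phi(t,h(t))=0$. We obtain
$$\sigma(s,t)\,e(s,t)=(t-s)^2\,W(s,t-s).\tag{2}$$
Here $\sigma$ is a divided difference of $\Phi$. It is a polynomial in $s,t,h(s),h'(s),h(t)$, and so it is separable. Moreover,
$$\sigma(s,s)=\partial_2\Phi(s,h(s))>0,\qquad W(s,0)=\tfrac12\sigma(s,s)h''(s)>0.$$

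Shrink the interval so that $W(s,\cdot)$ has constant degree, and translate it so that it contains $0$. Choose $\varepsilon\in(0,1)$ that is not a ratio of two complex zeros of $W(0,\cdot)$. Then
$$W_1(s,u):=W(s,u),\qquad W_2(s,u):=\varepsilon^2W(\varepsilon s,\varepsilon u)$$
are coprime in $u$ at $s=0$. Inverting their Sylvester matrix gives, for small $s$, an identity $U_1W_1+U_2W_2=1$, where $U_1,U_2$ are polynomials in $u$ with coefficients continuous in $s$. If the degree is zero, take $U_1=1/W_1$ and $U_2=0$.

Adding a constant multiple of $(W_2,-W_1)$ to $(U_1,U_2)$, we arrange that $U_1W_1=U_2W_2=\frac12$ at the origin. Now (2) gives
$$(t-s)^2=\omega_1(s,t)\,e(s,t)+\omega_2(s,t)\,e(\varepsilon s,\varepsilon t),\tag{3}$$
where $\omega_1:=U_1(s,t-s)\sigma(s,t)$ and $\omega_2:=U_2(s,t-s)\sigma(\varepsilon s,\varepsilon t)$ are separable and positive at the origin.

*Step 3: The parabola.* Let $\omega=F(s)^\top G(t)$ be separable with $\omega(0,0)>0$. Near the origin it is a finite sum $\sum_i\lambda_i(s)\mu_i(t)$ with all factors positive and continuous (cf. [19, Proposition 3.5]). Indeed, take a full-dimensional simplex with barycenter $G(0)$ in the hyperplane $\{b\mid F(0)^\top b=\omega(0,0)\}$. Its vertices $b_i$ form a basis. Write $G(t)=\sum_i\mu_i(t)b_i$ and put $\lambda_i(s):=F(s)^\top b_i$.

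Apply this to $\omega_1$ and $\omega_2$, scaling so that $\mu_i\le1$. The number $e(s,t)$ is the value at $(1,t,h(t))$ of a linear functional that depends only on $s$ and is nonnegative on $\widehat D$. Thus, for some $\eta>0$, (3) becomes
$$(t-s)^2=\sum_i\ell_i(s)^\top z_i(t),\qquad |s|,|t|\le\eta,$$
where $z_i(t)\in\widehat D$ and each $\ell_i(s)$ is nonnegative on $\widehat D$.

We turn this factorization into a lift as in [9]. Consider all $(a,b,(z_i))$ with $|a|\le\eta$, $0\le b\le\eta^2$, $z_i\in\widehat D$ and
$$b-2sa+s^2=\sum_i\ell_i(s)^\top z_i\qquad\text{for all }|s|\le\eta.$$
The equations define an affine subspace, so this set is $K$-representable. Its projection to $(a,b)$ is convex and contains $(t,t^2)$ for $|t|\le\eta$. Taking $s=a$ shows that $b\ge a^2$ on it. So the projection is $\{a^2\le b\le\eta^2\}$, and after scaling, $D_0:=\{a^2\le b\le1\}$ is $K$-representable. The convex set
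$$\Lambda:=\{(\lambda,a,b)\mid a^2\le\lambda b,\ \ \lambda,b\in[0,1]\}$$
is the union of $\widehat{D_0}$ and its image under the exchange of $\lambda$ and $b$. Hence $\Lambda$ is $K$-representable.

*Step 4: Bounded lifts.* Let $C=\pi(Z)$ be a nonempty compact SOC set, where $Z=\{z\mid M(z)\succeq0\}$. Choose this description so that the size of $M$ plus the number of variables is least. Then $Z$ has an interior point. At this point $M\succ0$, since a kernel vector of a block there would lie in its kernel for all $z$ and could be removed.

Suppose that $Z$ has a recession direction $u\ne0$. Then $\pi$ is constant along $u$, and $R:=M(u)-M(0)\succeq0$. If $R=0$, a variable can be dropped. Otherwise, compress $M$ blockwise to $\ker R$ and call the result $M'$. Whenever $M'(z)\succ0$, we have $M(z+\lambda u)\succ0$ for large $\lambda$, and so $\pi(z)\in C$. Such points are dense in $\{M'\succeq0\}\supset Z$. As $C$ is closed, $M'$ gives a smaller description of it, which is a contradiction.

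Thus $Z$ is bounded. On a box containing $Z$, each block constraint is a linear inequality or, after scaling, a membership in $\Lambda$. □

The second-order cone cannot be replaced here by the cone of positive semidefinite $3\times3$ matrices, because the latter is not an SOC set [8].

We now transfer Theorem 3.1 to (RT). The model has no static auxiliary variables, so these must be built from decision rules.

**Theorem 3.2** (Attainable decision–objective pairs) *Suppose that $V$ is not a polytope, and let $C\subset\mathbb R^q\times\mathbb R^m$ be a compact SOC set. Then there is a problem* (RT) *over $V$, linear with additive uncertainty, such that*
$$\{(x,\mathcal F(x,y^0,Y))\mid(x,y^0,Y)\text{ is feasible}\}=C.$$

*Proof* The cone $\mathcal K$ is a finite direct sum of indecomposable cones, and one of them is nonpolyhedral. Call it $K$ and write $\mathcal K=K\oplus K'$. Then $K=\mathcal K\cap\operatorname{span}K$ is semialgebraic.

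A linear map of $\operatorname{span}K$ that has every extreme vector of $K$ as an eigenvector is scalar, since otherwise its eigenspaces would decompose $K$ (cf. [16]). By finite dimensionality, finitely many extreme vectors $P_1,\dots,P_k$ already force this conclusion. We take them to span $\operatorname{span}K$.

Introduce second-stage variables $y_1,\dots,y_k$ and require, for all $v\in V$,
$$0\le y_i(v)\le P_i(v),\qquad\sum_ic_iy_i(v)=0,\tag{4}$$
where $c$ runs through a basis of the relations $\sum_ic_iP_i=0$. Each $P_i$ is also extreme in $\mathcal K$, so the inequalities say that $y_i=z_iP_i$ with $z_i\in[0,1]$. The equations say that $P_i\mapsto y_i$ extends to a linear map. Therefore (4) holds exactly when $y_i=zP_i$ for a common $z\in[0,1]$. For each $a\in\operatorname{span}K$, the function $za$ is then a fixed linear combination of the $y_i$.

By Theorem 3.1, $C$ has the form (1). Use one copy of (4) for each coordinate of $z\in[0,1]^N$. The condition $L_j(z)\in K$ becomes the robust linear constraint $L_j(z)(v)\ge0$ for all $v\in V$.

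It remains to read off $\pi(z)$. Write the constant function as $1=\kappa+\kappa'$ with $\kappa\in K$ and $\kappa'\in K'$. A nonzero functional that is nonnegative on $K$ and zero on $K'$ is a positive multiple of the evaluation at some $\bar v\in V$. Hence $\kappa(\bar v)=1$ and $\kappa'(\bar v)=0$. For an affine function $\ell$ and a constant $c\ge\max_{[0,1]^N}|\ell|$, put
$$[\ell](v):=\ell(z)\kappa(v)-c\,\kappa'(v).$$
This is a fixed linear combination of second-stage variables plus a fixed affine function of $v$. It is also a convex combination of $\ell(z)$ and $-c$, so $\max_{v\in V}[\ell](v)=\ell(z)$.

Finally, impose $[\pi_l](v)\le x_l$ and $[-\pi_l](v)\le-x_l$ for $l=1,\dots,q$ and all $v\in V$, and take $\mathcal F_i:=\max_{v\in V}[\pi_{q+i}](v)$. Then $(x,\mathcal F)=\pi(z)$. □

**Interpolation at Extreme Points.** For $C\subset B\times\mathbb R^N$, write $C_s:=\{x\mid(s,x)\in C\}$. Over the extreme points of $B$, convexity of $C$ turns out to be no obstacle to prescribing these fibers.

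**Theorem 3.3** (Conic interpolation) *Let $B$ be a nonempty compact SOC set, and let $\psi:B\to\mathbb R^q$ be continuous and semialgebraic. Then there is a compact SOC set $C\subset B\times\mathbb R^q$ with $C_s=\{\psi(s)\}$ for every $s\in\operatorname{ext}B$.*

*Proof* *Step 1: A calculus of fibers.* Let $T\subset\operatorname{ext}B$. Call a family of sets $(G_s)_{s\in T}$ *admissible on $T$* if some compact SOC set $C\subset B\times\mathbb R^N$ has $C_s=G_s$ for all $s\in T$. Call a function $\phi$ admissible if the family $\{\phi(s)\}$ is.

Affine functions and constant families of compact SOC sets are admissible. Admissibility is preserved by fiberwise products, intersections and images under a fixed affine map. It is also preserved by convex hulls of unions, because for an extreme point $s$,
$$\big(\operatorname{conv}(C\cup C')\big)_s=\operatorname{conv}(C_s\cup C'_s).$$
If $\phi$ is admissible and $c$ is large, the families
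$$\operatorname{conv}\{(c,c\phi(s)),(-c,-c\phi(s))\}=\{(z,\phi(s)z)\mid|z|\le c\},$$
$$\operatorname{conv}\big((\{\phi(s)\}\cap[0,c])\cup(\{-\phi(s)\}\cap[0,c])\big)=\{|\phi(s)|\}$$
are therefore admissible. So the admissible functions form an algebra that contains the polynomials and is closed under absolute values. Moreover, any second-order cone system in bounded unknowns with admissible coefficients defines an admissible family.

*Step 2: Isolating a root.* We claim that every semialgebraic function $\phi:T\to[0,1]$ with $T\subset\operatorname{ext}B$ is admissible on each piece of some partition of $T$. We may pass to pieces freely. By (S1), $\phi(s)$ is a zero of a polynomial $P_s$ of constant degree $d\ge1$ with polynomial coefficients. We use induction on $d$.

Pieces on which $\phi=0$ or $\phi=1$ are trivial. Pieces on which some $P_s^{(i)}(\phi(s))$ with $1\le i<d$ vanishes are covered by induction. On the rest, let $l(s)<\phi(s)<u(s)$ be the neighbors of $\phi(s)$ among $0$, $1$ and the real zeros of $P_s',\dots,P_s^{(d-1)}$. By induction we may assume that $l$ and $u$ are admissible. For $d=1$ they are constant.

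On each piece, fix the sign for which
$$R(\tau):=\pm P_s\big(l+(u-l)\tau\big)=\sum_{i=0}^d\binom dic_i\,\tau^i(1-\tau)^{d-i}$$
is strictly increasing on $[0,1]$. Its only zero there is $\tau_0:=(\phi-l)/(u-l)\in(0,1)$. The Bernstein coefficients $c_i$ are polynomials in $s,l,u$, so they are admissible. They satisfy
$$c_0\le c_1\le\dots\le c_d,\qquad c_0<0<c_d.\tag{5}$$
To see this, recall that the Bernstein coefficients of a polynomial begin and end with its values at $0$ and $1$. Their successive differences are positive multiples of the Bernstein coefficients of the derivative. None of $R',\dots,R^{(d)}$ vanishes in $(0,1)$. Descending from the constant $R^{(d)}$, we find that the coefficients of each of these derivatives are monotone, and therefore share its sign in the weak sense. For $R'$ this gives (5).

Consider the following system in $z_0,\dots,z_{d+1}\in[0,1]$:
$$
\begin{gathered}
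z_i^2\le z_{i-1}z_{i+1}\quad(1\le i\le d),\qquad\sum_{i=0}^{d+1}\binom{d+1}iz_i=1,\\
\sum_{i=0}^d\binom dic_iz_i=0,\qquad\sum_{i=0}^d\binom dic_iz_{i+1}=0.
\end{gathered}\tag{6}
$$
It is solved by $z_i=\tau_0^i(1-\tau_0)^{d+1-i}$. We show that there is no other solution.

If $z_1=\dots=z_d=0$, the last two equations give $z_0=z_{d+1}=0$, which is impossible. So one of $z_1,\dots,z_d$ is positive, and the inequalities then make all $z_i$ positive. The ratios $\rho_i:=z_{i+1}/z_i$ are nondecreasing. If $j$ is the last index with $c_j\le0$, then
$$\sum_{i=0}^d\binom dic_iz_i(\rho_i-\rho_j)=0,$$
and by (5) every term is nonnegative. The terms $i=0$ and $i=d$ give $\rho_0=\rho_j=\rho_d$. Hence $z_i=\tau^i(1-\tau)^{d+1-i}$ for some $\tau\in(0,1)$ with $R(\tau)=0$, and so $\tau=\tau_0$.

By Step 1, $\tau_0=\sum_i\binom diz_{i+1}$ is admissible, and so is $\phi=l+(u-l)\tau_0$. This proves the claim.

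*Step 3: Gluing.* Treating the coordinates separately and rescaling, we may assume that $\psi:B\to[0,1]$. The set $\operatorname{ext}B$ is semialgebraic. Step 2 partitions it into nonempty pieces $T_\nu$ and gives compact SOC sets $C^\nu$ with $C^\nu_s=\{\psi(s)\}$ for $s\in T_\nu$.

By (S2), write $\operatorname{cl}T_\nu=\bigcup_i\bigcap_j\{P_{ij}\ge0\}$, and put
$$\delta_\nu:=\prod_i\sum_j\big(|P_{ij}|-P_{ij}\big).$$
This function is continuous, nonnegative and admissible on all of $\operatorname{ext}B$. Its zero set is $\operatorname{cl}T_\nu$. The function $\operatorname{dist}((s,\psi(s)),C^\nu)$ is continuous and semialgebraic on $B$, and it vanishes on $\operatorname{cl}T_\nu$. By (S3), there are $k$ and $c$ such that
$$\operatorname{dist}\big((s,x),C^\nu\big)^{2^k}\le c\,\delta_\nu(s)\qquad\text{for all }\nu\tag{7}$$
holds whenever $s\in B$ and $x=\psi(s)$.

For $x\in[0,1]$, the $\nu$th inequality in (7) says that there are $w\in C^\nu$ and bounded numbers $a_0,\dots,a_k$ with
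$$\|(s,x)-w\|\le a_0,\qquad a_{i-1}^2\le a_i\quad(1\le i\le k),\qquad a_k\le c\,\delta_\nu(s).$$
So (7) defines a family that is admissible on $\operatorname{ext}B$ and contains $\psi(s)$. For $s\in T_\nu$, it forces $(s,x)\in C^\nu$, that is, $x=\psi(s)$. □

**The Classification.** We can now answer the question of the introduction.

**Theorem 3.4** (First-stage solution maps and efficient sets) *Suppose that $V$ is not a polytope.*

*(i) (**Solution maps**) A map $\varphi:\Delta_m\to\mathbb R^q$ satisfies $X(\alpha)=\{\varphi(\alpha)\}$ for all $\alpha\in\Delta_m$, for some problem* (RT) *over $V$, if and only if it is continuous and semialgebraic. One can also arrange that $X_e=X_w=\varphi(\Delta_m)$.*

*(ii) (**Compact sets**) For every nonempty compact connected semialgebraic set $S\subset\mathbb R^q$, some problem* (RT) *over $V$ with $\dim S+1$ objectives has $X_e=X_w=S$.*

*(iii) (**Bounded sets**) A nonempty bounded set $S\subset\mathbb R^q$ equals $X_e$ for some problem* (RT) *over $V$ if and only if it is semialgebraic and connected. In that case $\max\{\dim S,2\}+1$ objectives suffice.*

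*All these problems can be taken linear with additive uncertainty. If instead $V$ is a polytope, then each of (i)–(iii) fails for $q=2$.*

*Proof* Necessity in (i) and (iii) is Theorem 2.1. The last assertion follows from Theorem 2.2, since the quartic curve there is a continuous semialgebraic image of $\Delta_2$.

All the constructions start from a compact SOC set $B$, an affine map $L:B\to\mathbb R^m$ and a continuous semialgebraic map $\psi:B\to\mathbb R^q$. Take $C$ from Theorem 3.3. Its projection to $B$ is convex and contains $\operatorname{ext}B$, so it is all of $B$. Apply Theorem 3.2 to $\{(x,L(s))\mid(s,x)\in C\}$. The resulting problem has
$$X(\alpha)=\bigcup\{C_s\mid s\text{ minimizes }\alpha^\top L\text{ on }B\},\qquad X_e=\bigcup\{C_s\mid s\text{ is efficient for }L\text{ on }B\}.\tag{8}$$

(i) Let $\Pi$ be the nearest point map onto $\Delta_m$, and put
$$B:=\{(a,b)\in[0,1]^{2m}\mid a_k^2\le b_k\ \ \forall k\},\qquad L_i:=\sum_kb_k-2a_i,\qquad\psi(a,b):=\varphi(\Pi(a)).$$
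The function $\alpha^\top L=\sum_k(b_k-2\alpha_ka_k)$ has the unique minimizer $a_k=\alpha_k$, $b_k=\alpha_k^2$. Being unique, this minimizer is extreme and efficient. Now (8) gives (i).

(ii) We first build a map that is also used in (iii). Let $S$ be nonempty, bounded, connected and semialgebraic, and let $l\ge1$. Take a triangulation $\Xi$ of $\operatorname{cl}S$ as in (S4), and put $S':=\Xi^{-1}(S)$. List all pairs $(\sigma_j,\tau_j)$, where $\sigma_j\subset S'$ is an open simplex and $\tau_j$ is a nonempty closed face of $\operatorname{cl}\sigma_j$, possibly the whole of it, of dimension at most $l$.

Choose disjoint nondegenerate closed intervals $I_j\subset(0,1)$. By (S4), there is a semialgebraic path $\gamma:[0,1]\to S'$ that rests at the barycenter of $\sigma_j$ throughout $I_j$. Define $\beta$ on $[0,1]^l$ as follows.

- If $w_1$ lies in the interior of no $I_j$, put $\beta(w):=\gamma(w_1)$.
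- On the middle third of the slab $I_j\times[0,1]^{l-1}$, let $\beta$ be a continuous semialgebraic map onto $\tau_j$.
- On the two outer thirds, interpolate linearly in $w_1$.

Then $\beta$ is continuous and semialgebraic, and it maps the $j$th slab into $\operatorname{cl}\sigma_j$.

Now let $S$ be compact, and put $d:=\dim S$. If $d=0$, apply (i) to a constant map. Otherwise take $l=d$. Since $S'$ is a subcomplex, $\beta$ maps onto $S'$. The map $\alpha\mapsto(\min\{1,d\alpha_i\})_{i\le d}$ sends $\Delta_{d+1}$ onto $[0,1]^d$. Compose it with $\Xi\circ\beta$ and apply (i).

(iii) We use the fact, which goes back to [1], that the efficient points of a compact convex set need not form a closed set. Let $k:=\max\{\dim S,2\}$ and
$$B:=\{(\lambda,a,b)\in[0,1]^{1+2k}\mid a_1^2\le\lambda(1-a_2),\ \ a_i^2\le b_i\ \ \forall i\},\qquad L:=\Big(-a_1,\dots,-a_k,\ \lambda+\sum_ib_i\Big).$$
For a feasible $a$, the least feasible $\lambda$ is $\lambda(a)=a_1^2/(1-a_2)$ if $a_2<1$. If $a_2=1$, then $a_1=0$ and $\lambda(a)=0$.

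On feasible vectors $a$, the function $\lambda(a)$ is nondecreasing for the coordinatewise order, so $\lambda(a)+\|a\|^2$ is strictly increasing. Hence the efficient set $E$ of $L$ consists exactly of the points of $B$ with $\lambda=\lambda(a)$ and $b_i=a_i^2$ for all $i$. These points are extreme. Indeed, in any convex decomposition, strict convexity fixes $a$ and $b$, and minimality then fixes $\lambda$.

Put $w:=(\lambda,a_3,\dots,a_k)$. On the part of $E$ with $a_2<1$, the pair $(w,a_2)$ takes every value in $[0,1]^{k-1}\times[0,1)$. On the rest of $E$ we have $w_1=0$. Take $\gamma$ and $\beta$ as above with $l=k-1$, and define on $B$
$$\psi':=(1-a_2)\,\gamma(w_1)+a_2\,\beta(w),\qquad\psi:=\Xi\circ\psi'.$$

If $w_1$ lies in no $I_j$, in particular if $w_1=0$, then $\psi'=\gamma(w_1)\in S'$. If $w_1\in I_j$, then $\psi'\in\operatorname{cl}\sigma_j$, and $\psi'\in\sigma_j$ when $a_2<1$. So $\psi$ is well defined and $\psi'(E)\subset S'$.

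Conversely, every point of an open simplex of positive dimension lies on a half-open segment from its barycenter toward a proper face. For simplices in $S'$, all proper faces have dimension at most $l$ and occur in our list. The vertices in $S'$ are visited by $\gamma$. Thus $\psi(E)=S$, and (8) gives $X_e=S$. □

**Remark 3.1** By Theorem 2.1(ii), if $S$ contains no segment, the number of objectives in (ii) is the least possible. The same holds in (iii) when in addition $\dim S\ge2$.

**Ellipsoidal Uncertainty.** The problems above contain equations, so they violate the Slater condition, which the necessary optimality conditions of [7] assume. For ellipsoids this can be avoided.

**Theorem 3.5** (Realization under the Slater condition) *If $V$ is an ellipsoid of dimension at least two, the problems in Theorem 3.4(i) and (ii) can be chosen linear with additive uncertainty and satisfying the Slater condition.*

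*Proof* It suffices to treat (i), with $V$ the unit ball in $\mathbb R^r$, $r\ge2$. Put
$$B:=\Big\{(a,b)\in\mathbb R^{2m}\ \Big|\ 0\le a_k\le1,\ \sqrt{1+a_k^2}\le b_k\le2\ \ \forall k\Big\},\qquad\psi(a,b):=\varphi\big(\Pi((2a_k/b_k)_k)\big).$$
The function $\sum_k(b_k-\alpha_ka_k/2)$ has a unique minimizer $s(\alpha)$ on $B$. It satisfies $b_k=\sqrt{1+a_k^2}$ and $2a_k/b_k=\alpha_k$, and the minimum is
$$\mu(\alpha):=\sum_k\sqrt{1-\alpha_k^2/4}.$$

Take $C$ from Theorem 3.3. The cone $\mathcal K$ is now a Lorentz cone of dimension at least three, which is indecomposable. So $\kappa=1$ in the proof of Theorem 3.2, and each $[\ell]$ is the constant function $\ell(z)$. That proof encodes $(a,b,x)\in C$ by robust linear inequalities. Add second-stage variables $\hat a_k,\hat b_k$ and the equations $\hat a_k(v)=a_k$, $\hat b_k(v)=b_k$, each written as two inequalities. Denote all these constraints by $G_j(v)\le0$.

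With further second-stage variables $\eta,\zeta_1,\dots,\zeta_m$, consider the problem with objectives
$$\mathcal F_i:=\max_{v\in V}\Big\{\sum_k\hat b_k(v)-\tfrac12\hat a_i(v)+\eta(v)\Big\}$$
and the following constraints, for all $j$, $k$ and $v\in V$:
$$G_j(v)\le\eta(v),\qquad\eta(v)\ge0,\qquad|\zeta_k(v)\pm v_1|\le\hat b_k(v),\qquad|\zeta_k(v)-v_2|\le1-\hat a_k(v).$$
The Slater condition holds with $\hat b_k\equiv2$, $\hat a_k\equiv-1$, $\eta$ a large constant and all other variables zero.

Let $u_k$ be the gradient of $\zeta_k$, and let $e_1,e_2$ be the first two unit vectors. Adding the constraints at $v$ and $-v$ gives $\|u_k\pm e_1\|\le\hat b_k(0)$ and $\|u_k-e_2\|\le1-\hat a_k(0)$. Hence
$$\hat b_k(0)\ge\sqrt{1+\|u_k\|^2},\qquad\hat a_k(0)\le\|u_k\|.$$
Evaluating the objectives at $v=0$, we obtain
$$\sum_i\alpha_i\mathcal F_i\ \ge\ \sum_k\Big(\sqrt{1+\|u_k\|^2}-\tfrac12\alpha_k\|u_k\|\Big)+\eta(0)\ \ge\ \mu(\alpha)+\eta(0).$$

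The value $\mu(\alpha)$ is attained with $(a,b)=s(\alpha)$, $x=\varphi(\alpha)$, $\eta\equiv0$ and $\zeta_k(v)=a_kv_2$. So every minimizer has $\eta(0)=0$. Since $\eta$ is affine and nonnegative on the ball, $\eta\equiv0$. Then $(a,b,x)\in C$, which forces $(a,b)=s(\alpha)$ and $x=\varphi(\alpha)$. All minimizers have the same objective vector, so they are efficient. Therefore $X_e=X_w=\varphi(\Delta_m)$. □

## 4 Illustrating Solution Variety by Examples

We revisit the example that motivated the question, and then give a small instance of the constructions.

### 4.1 Variety from Nonuniqueness

Consider Case I of [7, Sect. 4.1]. The second-stage terms of its objectives are the negatives of those in its second and third constraints. An affine rule can make both constraints tight for all $v$, and this is best for every objective. With $u:=x_1-1$, the problem reduces to
$$\min\big\{(4u^2+x_2+x_3-3,\ \ 2u^2+x_3,\ \ 3u^2+x_2+1)\mid x_2+x_3\ge1\big\}.$$
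For every weight with $\alpha_2=\alpha_3$, the set $X(\alpha)$ is the whole line $\{x_1=1,\ x_2+x_3=1\}$. The eleven first-stage solutions in [7, Table 1] are thus different points of one common solution set.

Variety can also come from the weights alone. Any finite table that assigns first-stage points to distinct weights is interpolated by a polynomial map. By Theorem 3.5, it is the table of *unique* first-stage solutions of a problem over the same ellipse that satisfies the Slater condition.

### 4.2 Variety from the Weights

Consider $(a,b,c,w,x)\in[0,1]^5$ subject to
$$c\le b,\qquad w^2\le xc,\qquad(a-w)^2\le(1-x)(b-c),\qquad x^2\le a,\qquad a^2\le xw,$$
with the two objectives $b-2a$ and $b$. By the Cauchy–Schwarz inequality,
$$a\le\sqrt{xc}+\sqrt{(1-x)(b-c)}\le\sqrt b.$$
If $b=a^2$, equality forces $c=xb$ and $w=xa$, and the last two constraints then hold exactly when $x=\sqrt a$. So the weighted sum $b-2\alpha_1a$ is minimized exactly at $a=\alpha_1$, $b=\alpha_1^2$, $x=\sqrt{\alpha_1}$. Theorem 3.2 turns this into a problem (RT), over any $V$ that is not a polytope, with the non-Lipschitz solution map $X(\alpha)=\{\sqrt{\alpha_1}\}$.

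Over any such $V$, Theorem 3.4 realizes every semialgebraic knot in $\mathbb R^3$ as $X_e$ with two objectives. A two-dimensional sphere, with or without a point removed, needs exactly three.

## 5 Conclusions with Open Questions

The variety of first-stage solutions in (RT) depends on whether the uncertainty set is a polytope. If it is, the efficient sets are described by polynomials whose degree is bounded in terms of the first-stage dimension. If it is not, every nonempty bounded connected semialgebraic set and every continuous semialgebraic solution map occurs, already for linear data.

Three questions remain open here. First, we give no bound on the number of second-stage variables, and it would be useful to know how the topology of $X_e$ is limited by $p$. Second, we do not know whether Theorem 3.5 extends to all nonpolyhedral $V$, or to sets that are not closed. Third, we have not classified the unbounded efficient sets.
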